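# Poisson level statistics and non-ergodic delocalization of typical eigenstates in the generalized Burin–Maksimov model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang and Khaymovich predicted that a ring of $N$ sites with on-site disorder and deterministic hopping $N^{\gamma/2}/R^a$, $0<\gamma<1$, has eigenstates that are delocalized but not ergodic, and levels that do not repel. We prove this for every $a>0$, including the non-summable range $a\le1$. The disorder is i.i.d. and bounded, with a density that is positive and $C^1$ on some interval. The results concern an eigenstate chosen uniformly at random. The levels around it converge to a Poisson process. Its fractal dimensions are $D_q=\gamma$ for all $q>1$, and on an explicit scale $\xi\propto N^\gamma$ its envelope converges to the exponential of a Brownian motion with drift. When the ring is closed by summing over periodic images, we also prove that its typical intensity at distance $R=N^\rho$, $\gamma<\rho<1$, is $N^{-\gamma+o(1)}R^{-2\max(a,2-a)}$.

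## 1 Introduction

For a single particle in a random medium, level statistics and eigenstate geometry usually go together: localized states have independent levels, and extended states have repelling ones. Many-body localization is expected to break this link. Its levels are Poissonian, although each eigenstate occupies a growing number of configurations [2]. The standard random-matrix model of non-ergodic delocalization, the Rosenzweig–Porter ensemble [3, 4], does not reproduce this combination, because its levels repel.

Tang and Khaymovich [1] proposed a model that should. They took the Burin–Maksimov chain [5], with random site energies and deterministic hopping $R^{-a}$, and multiplied the hopping by $N^{\gamma/2}$. For $0<\gamma<1$, numerics and a renormalization argument [5, 8] led them to three predictions. The levels are Poissonian, the eigenstates have a core of size $N^\gamma$, and outside the core the amplitude decays with the exponent
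$$b=\max(a,2-a).$$
The last prediction extends the duality found in [6, 7].

The rigorous results on this hopping that we know of concern fixed coupling and $a>1$. Localization is proved at strong disorder [9, 12], and beyond strong disorder for $a>8$ [10] and, recently, for $a>3/2$ [11]. These results do not determine the localization length at weak disorder. The weak-disorder limit is understood for local operators. Kritchevski, Valkó and Virág [13] found the critical level statistics, Rifkind and Virág [14] found the Brownian shape of the eigenvectors, and Dumaz and Labbé [15, 16] treated the regime in which the system is much longer than the localization length. For Poisson statistics of band matrices, see [17].

The Burin–Maksimov chain has no transfer matrix of fixed size, and for $a\le1$ its hopping is unbounded. In addition, the constant in Minami's estimate [18], the usual route to Poisson statistics, diverges as a power of $N$. We prove the three predictions for typical eigenstates by combining two ingredients.

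1. We invert the hopping at an energy *inside* the band and subtract the pole. This turns the model exactly into a nearest-neighbour chain coupled to a kernel that decays as $R^{-b}$. The kernel acts only through the disorder, so it is weak on all scales at once.
2. We create an eigenstate at a prescribed energy by slightly deforming the disorder on a short interval. A counting argument shows that almost all eigenstates arise in this way. The deformation leaves the nearby levels in place, and this property characterizes the Poisson process.

We measure energies in units of the hopping amplitude $N^{\gamma/2}$. The model on the ring $\mathbb Z_N$ is then
$$H=J+\lambda V,\qquad \lambda=N^{-\gamma/2},\qquad V=\operatorname{diag}(V_x).\tag{1}$$
**Throughout, the $V_x$ are i.i.d. and bounded, with mean $0$ and variance $1$, and have a density that is positive and $C^1$ on some open interval.** The box distribution is an example. We allow two ways of closing the ring:
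$$J_{xy}=\sum_{m\in\mathbb Z}\big(|x-y+mN|^{-a}-|mN|^{-a}\big),\qquad J^\circ_{xy}=\|x-y\|^{-a}.\tag{2}$$
Here $0^{-a}:=0$ and $\|x-y\|$ is the distance on the ring. The first matrix sums over periodic images, and the second is the one used in [1]. Their entries differ by $O(N^{-a})$. We work with $J$ and treat $J^\circ$ in Appendix B.

## 2 Known methods

This section recalls the tools in the form we need. The results are stated in Section 3, which uses only (3) and (4).

### 2.1 Matrix-inversion trick

The eigenvalue of $J$ on a plane wave of momentum $p\ne0$ is
$$j(p)=2\sum_{n\ge1}n^{-a}\cos np.\tag{3}$$
On constants it is $2\zeta(a)(1-N^{1-a})$, or $2\log N$ if $a=1$. Since $n^{-a}$ is a positive superposition of the sequences $r^n$, $0<r<1$, the formula for the Poisson kernel gives $j'<0$ on $(0,\pi)$. We call $j((0,\pi))$ the band. For $k\in(0,\pi)$ put
$$v=|j'(k)|,\qquad \nu=\frac1{\pi v},\qquad \xi=2v^2N^\gamma .\tag{4}$$
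Thus $\nu$ is the free density of states at the energy $E_*=j(k)$.

In the proofs we fix $k$ with $\operatorname{dist}(mk/\pi,\mathbb Z)\ge c\,m^{-2}$ for all $m\ge1$. Almost every $k$ has this property. The positive constants $c,C$ change from line to line and may depend on $a,\gamma,k$ and the law of $V$.

Nosov, Khaymovich and Kravtsov [7] obtained the exponent $2-a$ by inverting the hopping at an energy outside the band. We invert it at $E_*$. Let $h$ be the nearest-neighbour matrix with symbol $h(p)=v(\cos p-\cos k)/\sin k$. It has the same zeros and the same slopes there as $j(p)-E_*$. Define the circulant matrix $K$ by
$$(J-E_*)^{-1}=h^{-1}+K.\tag{5}$$

**Lemma 1.** *We have $\sum_x|K(x)|\le C$. The finite differences satisfy $|\nabla^mK(x)|\le C_m(1+\|x\|)^{-b-m}$ for all $m\ge0$. For fixed $0<\rho<1$ and large $N$, we have $|K(x)|\ge\|x\|^{-b}\log^{-3}N$ whenever $N^\rho\le\|x\|\le2N^\rho$.*

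The proof is in Appendix A.

### 2.2 Perturbation theory and averaging

Set
$$\eta=\lambda^2\log^3N,\qquad L=\lceil\lambda^{-2}\log^3N\rceil.$$
Let $\omega$ be uniform on $[-\eta,\eta]$ and independent of $V$, and put $G=(H-E_*-\omega)^{-1}$. The pairing $\langle\cdot,\cdot\rangle$ is bilinear.

We write $X\prec\Phi$, or $X=O_\prec(\Phi)$, if $\mathbb E|X/\Phi|^\delta\le\log^CN$ for some $\delta\in(0,1)$, some $C$ and all large $N$. The constants must be uniform in all choices of sites, arcs and test vectors. By Hölder's inequality and the subadditivity of $|\cdot|^\delta$, such bounds can be multiplied, summed over $\log^CN$ terms, and summed against coefficients that decay faster than any power. They imply $\mathbb P(|X|>N^\epsilon\Phi)\le N^{-c(\epsilon)}$. They also survive conditioning on an event of probability at least $\log^{-C}N$.

We use four standard facts.

**(F1)** Let $X$ be real symmetric, let $D=(X^2+\eta^2)^{1/4}$, and suppose $D^{-2}(x,x)\le C\log N$ for all $x$. Then $\|\lambda D^{-1}VD^{-1}\|\le\frac14$, except with probability $e^{-c\log^2N}$. On this event,
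$$\|D(X+\lambda V+Y-i\eta)^{-1}D\|\le2\qquad\text{whenever }\|Y\|\le\eta/4.\tag{6}$$

Indeed, $\lambda D^{-1}VD^{-1}$ is a sum of independent centered rank-one matrices. Their squares have deterministic upper bounds whose sum has norm $\sigma^2\le C\lambda^2\eta^{-1}\log N$. By the matrix Hoeffding inequality [19, Theorem 1.3], its norm exceeds $u$ with probability at most $2Ne^{-u^2/8\sigma^2}$. Since $D^{-1}(X-i\eta)D^{-1}$ is unitary, (6) follows. For the use of such inequalities at weak disorder, see [20].

Expanding in plane or sine waves verifies the hypothesis for $X=J-E_*$, for $X=h$, and for the restriction of $h$ to any arc of at least $\lambda^{-2}$ sites.

**(F2)** If $F$ is analytic in the upper half-plane and $\operatorname{Im}F\ge0$, Kolmogorov's inequality gives
$$\frac1\eta\int_{-2\eta}^{2\eta}|F(\omega)-F(i\eta)|^{1/2}d\omega\le C\,(\operatorname{Im}F(i\eta))^{1/2}.$$

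**(F3)** If $\mathsf g,\mathsf g'$ are independent standard Gaussian vectors, then $\|X\|^\delta\le C_\delta\,\mathbb E|\langle\mathsf g,X\mathsf g'\rangle|^\delta$ for every real matrix $X$. Likewise $\|u\|^\delta\le C_\delta\,\mathbb E|\langle\mathsf g,u\rangle|^\delta$ for every real vector $u$.

**(F4)** Fix a function $\beta$ with $\mathbb E\beta(V_x)=1$ that is the square of a smooth function and has compact support in the interval where the density is positive and $C^1$. For a deterministic vector $d$ with $\|d\|_\infty$ small, the laws of $(V_x)$ and $(V_x+d_x\beta(V_x))$ differ by at most $C\|d\|_2$ in total variation. Indeed, each one-site density is multiplied by $1+O(d_x)$, and squared Hellinger distances are subadditive.

### 2.3 Prüfer variables

We follow [21]. For a real solution of $(h+w)u=0$, with $w$ diagonal, define $Z_x=|Z_x|e^{i\theta_x}$ by $u(x)=\operatorname{Im}Z_x$ and $u(x-1)=\operatorname{Im}(e^{-ik}Z_x)$. With initial data fixed on the left,
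$$Z_{x+1}=e^{ik}\Big(Z_x-\frac{2w_x}{v}\operatorname{Im}Z_x\Big),\qquad \frac{\partial\theta_y}{\partial w_x}=\frac{2u(x)^2}{v|Z_y|^2}\quad(x<y).\tag{7}$$
Take $w=\lambda V-\tilde\omega$ with $|\tilde\omega|\le2\eta$. Then $\theta_{x+1}=\theta_x+k+O(\lambda)$, so sums of $e^{2i\theta_x}$ or $e^{4i\theta_x}$ over $n$ consecutive sites are $O(1+n\lambda)$. Moreover,
$$\log\Big|\frac{Z_{x+1}}{Z_x}\Big|=-\frac{w_x}{v}\sin2\theta_x+\frac{w_x^2}{2v^2}(1-2\cos2\theta_x+\cos4\theta_x)+O(\lambda^3).$$
Hence
$$\log|Z_{x+n}/Z_x|=n/\xi+\mathfrak m_n+O(\eta+n\lambda\eta),\tag{8}$$
where $\mathfrak m_n$ is a martingale with increments $O(\lambda)$ and predictable variance $n/\xi+O(\lambda^2+n\lambda^3)$. The mirror statement holds for data fixed on the right.

## 3 Main results

Let $E_1\le\dots\le E_N$ be the eigenvalues of $H$, which are almost surely simple, and let $\psi_1,\dots,\psi_N$ be unit eigenvectors. Choose $l$ uniformly from $\{1,\dots,N\}$, independently of $V$. With probability tending to one, $E_l$ lies in the band. In the theorem, $\nu$ and $\xi$ are given by (4) with $j(k)=E_l$.

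Let $\mathcal B$ be a standard two-sided Brownian motion, and put $\mathcal A(s)=e^{\mathcal B(s)-|s|}$.

**Theorem 2.** *Fix $a>0$ and $0<\gamma<1$, and let the disorder be as in Section 1. There is a random site $x_0$ such that the following hold as $N\to\infty$. Parts (i) and (ii) hold for both $J$ and $J^\circ$, and part (iii) holds for $J$.*

*(i) **Levels.** The point process $\{N\nu(E_m-E_l):m\ne l\}$ converges in law to the Poisson process of intensity one. In particular, the mean adjacent gap ratio tends to $2\log2-1$.*

*(ii) **Core.** In law,*
$$\sum_x\psi_l(x)^2\,\delta_{(x-x_0)/\xi}\ \longrightarrow\ \frac{\mathcal A(s)^2\,ds}{\int\mathcal A^2}.$$
*For every $q>1$, with $c_q=\frac1\pi\int_0^\pi(2\sin^2\theta)^q\,d\theta$, also in law,*
$$\xi^{q-1}\sum_x|\psi_l(x)|^{2q}\ \longrightarrow\ c_q\,\frac{\int\mathcal A^{2q}}{(\int\mathcal A^2)^q}.$$
*Thus the typical fractal dimensions are $D_q=\gamma$ for all $q>1$.*

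*(iii) **Tails.** Fix $\gamma<\rho<1$ and $\epsilon>0$. Among the sites $y$ with $N^\rho\le\|y-x_0\|\le2N^\rho$, the fraction satisfying*
$$N^{-\gamma-2b\rho-\epsilon}\le\psi_l(y)^2\le N^{-\gamma-2b\rho+\epsilon}$$
*tends to one in probability.*

*All three statements remain true if $E_l$ is conditioned to lie in a fixed subinterval of the band of positive length.*

By (ii), the long range of the hopping affects the core only through the velocity $v$. The limiting shape is the one found for local operators in [14, 15, 16]. By (iii), about $N^\rho$ sites carry the intensity $N^{-\alpha}$ with $\alpha=\gamma+2b\rho$. This is the linear branch $f(\alpha)=(\alpha-\gamma)/2b$ of the spectrum of fractal dimensions, as defined in [1] through the typical decay.

The phase does not extend beyond $\gamma=1$.

**Proposition 3.** *Let $\gamma>1$, take the hopping $J$, and fix a compact subset of the band. With probability tending to one, every eigenvalue of $H$ in this set is within $o(1/N)$ of the eigenvalue of $J$ with the same index, and its unit eigenvector satisfies $\|\psi\|_\infty^2\le C/N$.*

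This is proved in Appendix C.

## 4 Analytical consideration

Sections 4.1–4.3 estimate the Green's function at a typical energy. Section 4.4 passes from typical energies to typical eigenstates. Sections 4.5–4.7 prove the three parts of Theorem 2.

### 4.1 Reduction to a ladder

Let $\Lambda$ be the ring, or an arc of at least $\lambda^{-2}$ sites. Restrict $h$, $K$ and $V$ to $\Lambda$, and put $U=\lambda V-z$. On triples $(u,\phi,\psi)$ of functions on $\Lambda$, define
$$\mathcal H^\Lambda(z)=\begin{pmatrix}h&1&0\\1&-K&-1\\0&-1&U\end{pmatrix},\qquad \mathcal R^\Lambda(z)=\mathcal H^\Lambda(z)^{-1}.$$
Let $\Pi$ be the projection on the third component. If $\operatorname{Im}z>0$, a null vector has $\psi=0$, hence $\phi=0$ and $u=0$. So the inverse exists there, and also for all but finitely many real $z$. For real $f$,
$$\operatorname{Im}\langle f,\mathcal R^\Lambda(z)f\rangle=\operatorname{Im}z\,\|\Pi\mathcal R^\Lambda(z)f\|^2.\tag{9}$$
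We write $\mathcal R^\Lambda(f,f')=\langle f,\mathcal R^\Lambda f'\rangle$, with $z=\omega$ unless stated otherwise. For the whole ring we drop the superscript. By (5), $\Pi\mathcal R\Pi=G$.

For $|z|\le\eta$ put
$$A=(1+KU)^{-1},\qquad W=UA,\qquad g=(h+W)^{-1}.$$
Then $W$ is symmetric, $A=1-KW$, and $W=U-UKU+O(\lambda^3)$. Eliminating $\phi$ and $\psi$ shows that the response to a source $f=(f_1,f_2,f_3)$ is
$$u=g\tilde f,\qquad \psi=A(u-f_2+Kf_3),\qquad\text{where }\tilde f=f_1+Wf_2+A^Tf_3.\tag{10}$$
Consequently,
$$\mathcal R^\Lambda(f,f')=\langle\tilde f,g\tilde f'\rangle-\langle f_2,Wf_2'\rangle-\langle f_3,Af_2'\rangle-\langle f_3',Af_2\rangle+\langle f_3,AKf_3'\rangle.\tag{11}$$

We test $\mathcal R^\Lambda$ on real vectors of three types, called *probes*. A probe of type $i$ has only an $i$-th component and lives on an arc, possibly the whole ring. Its length $\ell$ is the number of sites of that arc, and its weight $[f]$ is given in the table.

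| Type | Nonzero component | Weight $[f]$ |
|---|---|---|
| 1 | $\delta_x$ | $1$ |
| 2 | a deterministic function bounded by $1$ | $\lambda\sqrt\ell$ |
| 3 | $\ell^{-1/2}$ times an independent standard Gaussian vector | $1$ |

By (F3), bounds for probes of type 3 give norm bounds. Taking $\ell=1$ covers the vector $\delta_y$ in the third component.

Let $\Gamma\subset\Lambda$ be an arc, and let $\Theta$ be the block of $\mathcal H^\Lambda$ that maps $\Gamma$ to $\Lambda\setminus\Gamma$. Write $\Theta=\sum_\alpha\kappa_\alpha e_\alpha^{\rm out}(e_\alpha^{\rm in})^T$. For $f$ supported in $\Gamma$, the resolvent identity reads
$$\mathcal R^\Lambda(f,f')=\mathcal R^\Gamma(f,1_\Gamma f')-\sum_\alpha\kappa_\alpha\,\mathcal R^\Gamma(f,e^{\rm in}_\alpha)\,\mathcal R^\Lambda(e^{\rm out}_\alpha,f').\tag{12}$$
Suppose $|\Gamma|\le N/2$, and $\Lambda$ is the ring or has at most $N/2$ sites. Then the terms of $\Theta$ can be chosen as follows.

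- There are at most two *bonds*, coming from $h$. Each is a pair of type 1 probes with $\kappa_\alpha=O(1)$.
- For each dyadic $\ell\le N/8$, and for $\ell=N$, there is a sequence of *channels*. Each is a pair of type 2 probes of length $\ell$, supported within distance $\ell$ of a cut. The $m$-th coefficient is at most $C_M\ell^{-b}m^{-M}$ for every $M$.

To see this, split $K$ by a smooth dyadic partition into pieces $K_\ell$ supported in $\|x\|\le\ell$. By Lemma 1, $|\nabla^MK_\ell|\le C_M\ell^{-b-M}$. Across a cut, $K_\ell$ couples only the $\ell$ sites on either side. On these sites, expand $K_\ell(x-y)$ in a Fourier series of period $4\ell$, and separate the variables in each cosine. For the last piece use the period $N$. A related factorization of the bare hopping appears in [11].

In what follows we always use $b\ge1$ when summing over channels.

### 4.2 Bounds at a typical energy

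From now on $D=(h^2+\eta^2)^{1/4}$, formed on the region under consideration.

**Lemma 4.** *For any two probes, $\mathcal R^\Lambda(f,f')\prec[f][f']$, unless their supports meet and one of them has type 2. If $f'$ has type 2, then in all cases $\mathcal R^\Lambda(f,f')\prec[f](1+[f'])$.*

*Proof.* For a vector $e$ independent of $V$,
$$\mathbb E\|D^{-1}Ve\|^2=\sum_xD^{-2}(x,x)\,\mathbb Ee_x^2\le C\log N\;\mathbb E\|e\|^2.$$
Since $W=\lambda V+O(\eta)$ and $\|D^{-1}\|\le\eta^{-1/2}$, we get $\|D^{-1}We\|\prec\lambda\|e\|$. A probe of type 3 satisfies $\|D^{-1}f_3\|\prec1$ by the same second-moment computation. Using $A^T=1-WK$, we obtain, at $z=i\eta$ and at $z=\omega$,
$$\|D^{-1}\tilde f\|\prec[f],\qquad \|D^{-1}(\tilde f-f_3)\|\prec\lambda\quad\text{for type 3}.\tag{13}$$

At $z=i\eta$, (F1) gives $\|DgD\|\prec1$. The exceptional event there is harmless, because $\operatorname{Im}W=-\eta A^*A$ implies $\|g\|\le C/\eta$ always. By (9), (10) and (13),
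$$\operatorname{Im}\langle f,\mathcal R^\Lambda(i\eta)f\rangle\le C\eta\big(\|g\tilde f\|^2+\|f_2\|^2+\|f_3\|^2\big)\prec[f]^2.$$
Apply (F2) to the vectors $f/[f]\pm f'/[f']$. It shows that replacing $\omega$ by $i\eta$ changes $\mathcal R^\Lambda(f,f')$ by $O_\prec([f][f'])$.

At $z=i\eta$, insert $W=\lambda V+O(\eta)$ and $A=1+O(\lambda)$ in the last four terms of (11). Everything is $\prec[f][f']$, except possibly $\lambda\langle f_2,Vf_2'\rangle$ and $\langle f_3,f_2'\rangle$, or the latter with $f$ and $f'$ exchanged. These vanish for disjoint supports. In general, their second moments show that they are $\prec\min([f],[f'])$ and $\prec1$, respectively. ∎

On arcs of length $O(L)$, the ladder is close to the ordinary Anderson chain with the same disorder. Put
$$\tilde\omega=\omega+\lambda^2K(0),\qquad g_0=(h+\lambda V-\tilde\omega)^{-1}\quad\text{on }\Lambda,$$
and let $\mathbf 1$ denote the constant vector.

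**Lemma 5.** *Let $|\Lambda|=O(L)$.*

*(a) $\|Dg_0D\|\prec1$.*

*(b) For any probes, (11) holds with $g_0$ in place of $g$, up to an error $O_\prec(\lambda)$.*

*(c) $\|D^{-1}(W-\lambda V)\mathbf 1\|\prec\lambda$.*

*(d) If $y$ is an endpoint of $\Lambda$ and $|x-y|\ge L$, then $g_0(x,y)\prec\lambda$.*

*Proof.* (a) Lemma 4 also holds with $K=0$ and with $\tilde\omega$ in place of $\omega$. Together with (F3), this gives $\|g_0\|\prec L$. Let $g_\eta=(h+\lambda V-i\eta)^{-1}$. Now use (6) and $\eta L\prec1$ in the identity
$$g_0=g_\eta+(\tilde\omega-i\eta)g_\eta^2+(\tilde\omega-i\eta)^2g_\eta g_0g_\eta.$$

(b) We have
$$Y:=W-\lambda V+\tilde\omega=-\lambda^2\big(VKV-K(0)\big)+O(\lambda\eta).$$
The variables $V_xV_y-\delta_{xy}$, $x\le y$, are orthogonal. Therefore
$$\mathbb E\|D^{-1}(VKV-K(0))D^{-1}\|_{\rm HS}^2+\mathbb E\|D^{-1}(VKV-K(0))\mathbf 1\|^2\le CL\log^2N.$$
Hence $\|D^{-1}YD^{-1}\|\prec\lambda$ and $\|D^{-1}Y\mathbf 1\|\prec\lambda$.

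On the event $\|Dg_0D\|\,\|D^{-1}YD^{-1}\|\le\frac12$, a Neumann series gives $\|D(g-g_0)D\|\prec\lambda$, and (13) gives the claim. The indicator of the complementary event is $\prec\lambda$, and both sides of the claimed identity are $\prec1$.

(c) The vector $\mathbf 1$ is a bounded linear combination of $h\mathbf 1$ and the two endpoint vectors. So $\|D^{-1}\mathbf 1\|\prec\sqrt L$. Combine this with the bound on $D^{-1}Y\mathbf 1$.

(d) Suppose $y$ is the right endpoint. Then $g_0(\cdot,y)$ is a multiple of the solution with Dirichlet data on the left. By (a), its Prüfer amplitude at $y$ is $\prec1$. By (8) and Azuma's inequality, the amplitude at $x$ is smaller by a factor $e^{-c\log^3N}$, except with probability $e^{-c\log^3N}$. On the exceptional event use $g_0(x,y)\prec1$. ∎

### 4.3 Decay of the Green's function

Call a probe *short* if its length is at most $L\log N$.

**Proposition 6.** *There is $r_0=O(L)$, $r_0\ge2L$, with the following property. Let $\Lambda$ be the ring or an arc of at most $N/2$ sites. If $f$ is short and $f'$ is any probe at distance at least $r\ge r_0$ from it, then*
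$$\mathcal R^\Lambda(f,f')\prec\lambda r^{1/2-b}[f'].\tag{14}$$

*Proof.* First let $f=\delta_x$ have type 1, and let $r\ge2L$. Apply (12) with $\Gamma=\Lambda\cap[x-L,x+L]$. By Lemmas 4 and 5, the bonds contribute $O_\prec(\lambda[f'])$. The channels contribute
$$\prec\sum_\ell\ell^{-b}\lambda\sqrt\ell\,(1+\lambda\sqrt\ell)[f']\prec\lambda[f'].$$
Thus
$$\mathcal R^\Lambda(\delta_x,f')\prec\lambda[f'].\tag{15}$$

Now assume that, for all admissible $\Lambda,f,f'$ and all $r\ge r_1$, where $2L\le r_1=O(L)$,
$$\mathcal R^\Lambda(f,f')\prec\Phi(r)[f'],\qquad\Phi(r)=\mu+\lambda r^{1/2-b}.$$
Lemma 4 gives this with $\mu=1$ and $r_1=2L$. For $r\ge10r_1$, apply (12) with $\Gamma$ the part of $\Lambda$ within distance $r/4$ of $f$. There are three contributions.

- For a bond, use the assumption on the inner factor and (15) on the outer one. This gives $\lambda\Phi(r)[f']$.
- For $\ell\le r/8$, use the assumption on the inner factor and Lemma 4 on the outer one. This gives $\sum_\ell\ell^{1-b}\lambda^2\Phi(r)[f']\prec\lambda^2\Phi(r)[f']$.
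- For $\ell>r/8$, split $e^{\rm in}$ into its part within $r_1$ of $f$ and dyadic shells of radii $r'\le r$. Then
$$\mathcal R^\Gamma(f,e^{\rm in})\prec1+\sum_{r'}\Phi(r')\lambda\sqrt{r'}\prec1+\mu\lambda\sqrt r.$$
The outer factor is $\prec\lambda\sqrt\ell\,[f']$. The total is $\prec(\lambda r^{1/2-b}+\mu\lambda^2)[f']$.

So the assumption holds with $(\mu,r_1)$ replaced by $(\lambda\mu,10r_1)$. After a number of steps independent of $N$, we have $\mu\le\lambda N^{-b}$. ∎

Summing (14) over dyadic shells, and using Lemma 4 for the near part, gives the following for short $f$ and any $e$ of type 2:
$$\mathcal R^\Lambda(f,e)\prec1,\qquad \mathcal R^\Lambda(f,e)\prec\lambda^2\ \text{ if $e$ vanishes within $r_0$ of $f$}.\tag{16}$$

We now fix the geometry. Let $n$ be uniform on $\{1,\dots,\lfloor\lambda^{-1/2}\rfloor\}$ and independent of everything else. Let $S$ be the arc of $\lfloor\lambda^{-2}\log^{-4}N\rfloor$ sites with right endpoint $0$, and put
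$$\Lambda=[-4r_0,\,4r_0+n],\qquad \Lambda_+=[-5r_0,5r_0].$$
From here on, $g_0$ and $D$ refer to this $\Lambda$. Let $G^{\rm out}=\Pi\mathcal R^{\Lambda_+^c}\Pi$. Both $g_0$ and $G^{\rm out}$ are extended by zero.

**Corollary 7.** *We have*
$$\|G\|\prec N,\qquad\|G1_{\Lambda_+}\|\prec\lambda^{-2},\qquad\|(G-g_0)1_S\|\prec\lambda^{-2}N^{-c},\qquad\|G-G^{\rm out}\|\prec N^{1-c}.$$

*Proof.* The first bound follows from Lemma 4 and (F3).

For a short probe $f$, (14) and (F3) bound the norm of $\Pi\mathcal Rf$ on a dyadic shell of radius $r\ge r_0$ by $\lambda r^{1-b}\le\lambda$. On the remaining sites, Lemma 4 bounds it by $\sqrt L$. Hence $\|\Pi\mathcal Rf\|\prec\lambda^{-1}$. Taking $f$ of type 3 gives the second bound. The shell estimate also gives $\|1_{\Lambda^c}G1_S\|\prec1$.

Let $f$ be the type 3 probe on $S$, and let $f'$ be a probe in $\Lambda$. Apply (12) on the ring with $\Gamma=\Lambda$. For the inner factors, use (14) on bonds and on channels with $\ell\le r_0$, and (16) on longer channels. This gives
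$$\mathcal R(f,f')=\mathcal R^\Lambda(f,f')+O_\prec(\lambda^2).\tag{17}$$
By Lemma 5(b), (13) and (F3), $\|1_\Lambda(G-g_0-AK)1_S\|\prec\lambda L$. Since $\|AK\|\le C$, the third bound follows.

Finally, cut the ring at the ends of $\Lambda_+$:
$$G1_{\Lambda_+^c}-G^{\rm out}=-\sum_\alpha\kappa_\alpha\,(\Pi\mathcal Re^{\rm in}_\alpha)\,(\Pi\mathcal R^{\Lambda_+^c}e_\alpha^{\rm out})^T.$$
Each $e^{\rm in}_\alpha$ is supported in $\Lambda_+$, so the first vector has norm $\prec\lambda^{-1}$. By Lemma 4, the second has norm $\prec\sqrt N(1+\lambda\sqrt\ell)$. The sum is therefore $\prec\lambda^{-1}\sqrt N=N^{(1+\gamma)/2}$. Adding $G1_{\Lambda_+}$ gives the fourth bound. ∎

### 4.4 From a typical energy to a typical eigenstate

Let $B=\beta(V)1_S$, with $\beta$ from (F4). Call the disorder on $S$ *regular* if the following hold, with fixed error terms $o(1)$:

- $\sum_SB_x=(1+o(1))|S|$ and $\sum_SB_xe^{2ikx}=o(|S|)$.
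- For all $0\le\tau\le2\lambda^2$ and $|\tilde\omega|\le2\eta$, every solution of $(h+\lambda V+\tau B-\tilde\omega)u=0$ satisfies $Z_x=(1+o(1))e^{ik(x-1)}Z_1$ on $S$.

The disorder is regular with probability tending to one. The first condition follows from Chebyshev's inequality. For the second, take first $\tau=\tilde\omega=0$. Then $e^{-ikx}Z_x$ is a martingale by (7), and Doob's inequality applies because $\lambda^2|S|\to0$. By linearity, it suffices to treat two initial conditions. The terms containing $\tau$ and $\tilde\omega$ have total size $O(\eta|S|)=o(1)$, and variation of constants handles them.

Let $\Omega$ be the event that the disorder on $S$ is regular and that, for some $\tau_0\in[\lambda^2,2\lambda^2]$,
$$(h+\lambda V+\tau_0B-\tilde\omega)\varphi=0$$
has a nonzero solution on $\Lambda$ with Dirichlet conditions at both ends. We normalize it by $\langle\varphi,B\varphi\rangle=1$.

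As in [14, 15], $\varphi$ is glued from the left and right Dirichlet solutions. Denote their Prüfer variables by $Z^\mp$.

**Lemma 8.** *Uniformly in $\omega$,*
$$\mathbb P(\Omega\mid\omega)=(1+o(1))\,\nu\lambda^2|S|.$$
*Let $F_-$ be a bounded function of the disorder on $[-4r_0,0]$. Let $F_+$ be a bounded function of the profile $(\log|Z^+_x/Z^+_1|)_{1\le x\le4r_0}$ that is Lipschitz in the supremum norm. If these bounds do not depend on $N$, then, given $\omega$, conditioning on $\Omega$ changes $\mathbb EF_-F_+$ by $o(1)$.*

*Proof.* A solution exists exactly when $\theta_1^-(\tau_0)=\theta_1^+$ modulo $\pi$. The left phase depends only on the sites $x\le0$. The right phase depends only on $n$ and the sites $x\ge1$.

For regular disorder, (7) gives $\partial_\tau\theta^-_1=(1+o(1))|S|/v$. So the left phase sweeps an interval $I$ of length $(1+o(1))\lambda^2|S|/v$, and $\tau_0$ is unique.

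By translation invariance, moving the right endpoint by $n$ is equivalent in law to keeping it fixed and reading the solution $n$ sites further left. This changes the phase by $-nk+O(\lambda^{1/2})$ and the profile by $O(\lambda^{1/2})$. By the Erdős–Turán inequality and the condition on $k$, the points $nk$ modulo $\pi$ have discrepancy $O(N^{-c})$. Hence, for any fixed interval $I$,
$$\mathbb E[F_+;\ \theta^+_1\in I\bmod\pi]=\frac{|I|}{\pi}\,\mathbb EF_++O(N^{-c}).$$
Multiply by $F_-$ and integrate over regular left disorder. ∎

Thus $\mathbb P(\Omega)$ is of order $\log^{-4}N$. All bounds $\prec$ therefore remain valid given $\Omega$, and events of probability $O(N^{-c})$ remain negligible. We discard such events without further comment.

Consider the matrices $M_0=B^{1/2}g_0B^{1/2}$ and $M=B^{1/2}GB^{1/2}$ on $S$. On $\Omega$, the unit vector $w_0=B^{1/2}\varphi$ is an eigenvector of $M_0$ with eigenvalue $-1/\tau_0$.

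The other eigenvalues of $M_0$ are much smaller. Indeed, for $x\le y$, the kernel $g_0(x,y)$ is a product of a left and a right solution. Subtract this rank-one kernel for all $x,y$. The remainder vanishes for $x\le y$, is $O(1)$ at $x=y+1$, and solves the homogeneous equation beyond that site. By regularity it is $O(1)$ on $S\times S$. So the other eigenvalues are $O(|S|)=o(\lambda^{-2})$.

By Corollary 7, $M$ has a simple eigenvalue $-1/\tau$, with a unit eigenvector $w$, such that
$$|\tau/\tau_0-1|+\|w-w_0\|\prec N^{-c}.$$
Its other eigenvalues are $o(\lambda^{-2})$. Hence $E_*+\omega$ is a simple eigenvalue of $H+\tau B$, with eigenvector
$$\psi=-\tau GB^{1/2}w.$$
Since $\varphi=-\tau_0g_0B^{1/2}w_0$, Lemma 5(a) and regularity give
$$\|\psi-\varphi\|\prec N^{-c},\qquad\|\varphi\|\prec1,\qquad\|D\varphi\|\prec\lambda,\qquad\langle\psi,B\psi\rangle=1,\qquad\|1_S\psi\|=1+o(1).\tag{18}$$

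We now show that this construction produces a typical eigenstate. For a function $0\le F\le1$ of a matrix and an eigenpair, put
$$\mathcal M_{E_*}(F)=\frac1{2\eta|S|}\,\mathbb E\sum_{l:\,|E_l-E_*|\le\eta}\|1_S\psi_l\|^2\,F(H,E_l,\psi_l).$$
Then $\int_{\mathbb R}\mathcal M_{E_*}dE_*$ is a probability measure. By translation invariance, it is the law of a uniformly chosen eigenpair seen from a site $x_0$, where $x_0=x$ with probability $\|1_{S+x}\psi_l\|^2/|S|$. This is the site $x_0$ of Theorem 2.

**Proposition 9.** *Every sequence of values of $N$ has a subsequence along which, for almost every $E_*$ in the band and uniformly in $F$,*
$$\mathcal M_{E_*}(F)=\nu\,\mathbb E\big[F(H+\tau B,E_*+\omega,\psi/\|\psi\|)\,\big|\,\Omega\big]+o(1).\tag{19}$$
*Moreover, $\mathcal M_{E_*}(1)\to\nu$ in $L^1(dE_*)$, where $\nu=0$ outside the band.*

*Proof.* Let $\Sigma(V)$ be the sum in the definition of $\mathcal M_{E_*}(F)$, restricted to simple eigenvalues. By (F1), outside an event of probability $e^{-c\log^2N}$,
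$$\operatorname{Im}(H+\tau'B-E_*-i\eta)^{-1}(x,x)\le C\log N\qquad\text{for all $x$ and all }0\le\tau'\le3\lambda^2.\tag{20}$$
This bounds $\Sigma(V+\tau'B/\lambda)$ by $C\eta|S|\log N$. By (F4), the laws of $V$ and $V+\tau'B/\lambda$ differ by $O(\lambda|S|^{1/2})=O(\log^{-2}N)$. Hence
$$\mathbb E\Sigma(V)=\mathbb E\Sigma(V+\tau'B/\lambda)+o(\eta|S|).$$

Average over $\tau'$ in an interval of length $(1+o(1))\lambda^2$ that contains all the values $\tau$ constructed above. An eigenvalue with unit eigenvector $\psi'$ moves with speed $\langle\psi',B\psi'\rangle\ge0$. We change variables from $\tau'$ to the eigenvalue, as in spectral averaging [23]. A crossing of the energy $E_*+\omega$ then has weight $\|1_S\psi'\|^2/\langle\psi',B\psi'\rangle$.

Keep only the crossing constructed on $\Omega$. By (18), its weight is $1+o(1)$. Therefore
$$\mathbb E\Sigma(V)\ge\frac{2\eta}{\lambda^2}\,\mathbb P(\Omega)\big(\mathbb E[F\mid\Omega]-o(1)\big)-o(\eta|S|).$$
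By Lemma 8, this is (19) with "$\ge$" in place of "$=$".

In particular, $\liminf\mathcal M_{E_*}(1)\ge\nu$ almost everywhere. Both $\mathcal M_{E_*}(1)$ and $\nu$ have integral one, so $\mathcal M_{E_*}(1)\to\nu$ in $L^1$. Pass to a subsequence along which this convergence holds almost everywhere. The inequalities for $F$ and for $1-F$ together give (19). ∎

It now suffices to prove the statements of Theorem 2 for the constructed eigenpair, given $\Omega$, with $x_0=0$ and along such a subsequence. Integrating over $E_*$, in the whole band or in a subinterval, then gives the theorem. The values of $\nu$ and $\xi$ at $E_*$ and at $E_*+\omega$ agree up to a factor $1+o(1)$.

### 4.5 Level statistics

Let $P$ be the orthogonal projection onto $\psi^\perp$. Let $G^\sharp$ be the inverse of $H+\tau B-E_*-\omega$ on $\psi^\perp$, extended by zero. Direct multiplication shows that
$$G^\sharp=P\big(G-GB^{1/2}(\tau^{-1}+M)^{+}B^{1/2}G\big)P.$$
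Here $(\tau^{-1}+M)^+$ is the inverse on $w^\perp$, and its norm is at most $2\tau$.

By Corollary 7, the second term in the bracket has norm $\prec\lambda^{-2}$. Also
$$\|G\psi\|\le\|G1_\Lambda\|\,\|\varphi\|+\|G\|\,\|\psi-\varphi\|\prec N^{1-c}.$$
Hence
$$\|G^\sharp-G\|+\|G^{\rm out}-G\|\prec N^{1-c}.\tag{21}$$

Let $\chi\ge0$ be Lipschitz and compactly supported. For a real symmetric matrix $X$, put $\Xi_X(\chi)=\sum_y\chi(N\nu/y)$, where $y$ runs over the nonzero eigenvalues of $X$. Thus $\Xi_G$ is the rescaled spectrum around a typical energy. Similarly, $\Xi_{G^\sharp}$ is the rescaled spectrum around the constructed eigenvalue, with that eigenvalue removed.

The function $y\mapsto\chi(1/y)$ is Lipschitz and vanishes near zero. By (20), the number of eigenvalues of $H$ within $C/N$ of $E_*+\omega$ has mean $O(\log N)$. So (21) and Weyl's inequality show that $\Xi_{G^\sharp}(\chi)$, $\Xi_G(\chi)$ and $\Xi_{G^{\rm out}}(\chi)$ differ by $o(1)$ in probability, given $\Omega$. For the last two, this also holds without conditioning.

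Given $\omega$, the matrix $G^{\rm out}$ is independent of $\Omega$. By Lemma 8, conditioning on $\Omega$ changes the law of $\omega$ by $o(1)$. Therefore
$$\mathbb E\big[e^{-\Xi_{G^\sharp}(\chi)}\,\big|\,\Omega\big]=\mathbb Ee^{-\Xi_G(\chi)}+o(1).\tag{22}$$
This is an asymptotic form of Mecke's characterization of the Poisson process [22], and we finish as in its proof.

Let $\mathcal L(s)=\mathbb Ee^{-s\Xi_G(\chi)}$. Differentiate in $s$. In the term belonging to $E_l$, change variables from $\omega$ to $y=N\nu(E_l-E_*-\omega)$. This gives
$$-\mathcal L'(s)=\int\chi(y)e^{-s\chi(y)}\,\frac1{2\eta N\nu}\,\mathbb E\sum_l\exp\Big(-s\sum_{m\ne l}\chi\big(y+N\nu(E_m-E_l)\big)\Big)\,dy,$$
where $E_l$ runs over the window $[E_*-\eta,E_*+\eta]$ shifted by $y/N\nu$.

The shift can be ignored. Indeed, the number of eigenvalues within $(\eta/N)^{1/2}$ of $E_*\pm\eta$, divided by $N\eta$, has integral $O((N\eta)^{-1/2})$ in $E_*$. So its mean tends to zero almost everywhere along a further subsequence.

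Now apply (19) and (22) to the test function $s\chi(y+\cdot)$. A shift of $\omega$ by $O(1/N)$ changes its law by $o(1)$. We obtain
$$-\mathcal L'(s)=\mathcal L(s)\int\chi e^{-s\chi}+o(1),$$
with a bounded error. Hence $\mathcal L(1)\to\exp(-\int(1-e^{-\chi}))$. By (22), $\Xi_{G^\sharp}$ converges to the Poisson process.

In particular, the two gaps next to $E_l$ converge to independent exponential variables. The ratio of the smaller to the larger has mean $2\log2-1$. This proves (i).

### 4.6 Shape of the core

Let $Z$ be the Prüfer variable of $\varphi$. Its modulus is constant on $S$ up to a factor $1+o(1)$, and $|S|=o(\xi)$. On either side of $S$, $\varphi$ is a multiple of the corresponding Dirichlet solution.

By (8) and the martingale functional central limit theorem, the logarithmic profiles of these two solutions converge, on the scale $\xi$, to independent copies of $\mathcal B(s)-s$, $s\ge0$. Azuma's maximal inequality, summed over intervals of length $\xi$, shows that they stay below $-s/2$ for all $s\ge s_0$, with probability at least $1-Ce^{-cs_0}$. By Lemma 8, both facts persist given $\Omega$. Thus
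$$|Z_{\lfloor\xi s\rfloor}/Z_1|\longrightarrow\mathcal A(s)$$
in law, jointly with the integrals of its positive powers.

We have $\varphi(x)=|Z_x|\sin\theta_x$. On a block of $\lambda^{-1/2}$ sites, $|Z_x|$ is almost constant and $\theta_x$ is almost equidistributed. This gives both limits in (ii) for $\varphi/\|\varphi\|$.

The first limit passes to $\psi$ by (18). For the second, (18) and (20) give $\|\varphi\|_\infty+\|\psi\|_\infty\prec\lambda$. Hence
$$\sum_x|\psi(x)-\varphi(x)|^{2q}\prec\lambda^{2q-2}N^{-c},$$
which is negligible compared with $\xi^{1-q}$. This proves (ii).

### 4.7 Power-law tails

Let $R=N^\rho$, and fix $y_0$ with $R\le\|y_0\|\le2R$. Let $I$ be a block of $\lceil\log N\rceil$ consecutive sites containing $y_0$. Let $\Gamma$ and $\Lambda'$ be the arcs around $y_0$ of radii $R/4$ and $4r_0$. Regard the indicators $\mathbf 1_{\Lambda'}$ and $\mathbf 1_\Lambda$ as type 2 probes. Put
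$$T=\Pi\mathcal R^\Gamma\mathbf 1_{\Lambda'},\qquad Q=\sum_x(\lambda V_x+\tau_0B_x)\varphi(x).$$
The vector $T$ is the local response to a uniform field. The number $Q$ is the total charge of the core, a counterpart of the effective charges in [5, 8]. By Lemma 4 and (18), $T(y)\prec1$ and $Q\prec\lambda$.

**Lemma 10.** *For $y\in I$,*
$$\psi(y)=K(y_0)\,T(y)\,Q+O_\prec(\lambda R^{-b}N^{-c}).$$

*Proof.* Let $f$ be $\delta_y$ in the third component, and let $f'$ be the type 3 probe on $S$. Apply (12) on the ring.

For bonds and for channels with $\ell\le R/8$, (14) applies to both factors. Their total is $\prec\lambda^2R^{1-2b}\le\lambda^2R^{-b}$. In the longer channels, (16) lets us restrict $e^{\rm in}$ to $\Lambda'$ and $e^{\rm out}$ to $\Lambda$, with the same error. What remains is
$$\sum_{x\in\Lambda',\,x'\in\Lambda}(\mathcal R^\Gamma f)_2(x)\,K(x-x')\,(\mathcal Rf')_2(x').$$
On this range, Lemma 1 bounds the $m$-th differences of $K-K(y_0)$ by $C_m(L/R)R^{-b}L^{-m}$ for all $m\ge0$. Expand this function in channels of length $O(L)$, as in Section 4.1, and use Lemma 4. We get
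$$\mathcal R(f,f')=K(y_0)\,T(y)\,\mathcal R(\mathbf 1_\Lambda,f')+O_\prec(R^{-b}N^{-c}).$$

Next, (17), (13) and Lemma 5(b),(c) give
$$\mathcal R(\mathbf 1_\Lambda,f')=\langle\lambda g_0V\mathbf 1-\mathbf 1,f_3'\rangle+O_\prec(\lambda).$$
Here we also used that $\langle(A-1)\mathbf 1,f_3'\rangle$ is conditionally Gaussian with variance $O(\lambda^2L/|S|)$. By (F3),
$$\big\|1_S\big(G\delta_y-K(y_0)T(y)(\lambda g_0V\mathbf 1-\mathbf 1)\big)\big\|\prec\lambda^{-1}R^{-b}N^{-c}.$$

Pair this vector with $-\tau B^{1/2}w$, which has norm $O(\lambda^2)$. The first term gives $\psi(y)$. In the second, $\|\lambda g_0V\mathbf 1-\mathbf 1\|\prec\lambda^{-1}$, so we may replace $\tau w$ by $\tau_0w_0$. Finally,
$$-\tau_0\langle\lambda g_0V\mathbf 1-\mathbf 1,B^{1/2}w_0\rangle=Q.\qquad∎$$

This gives the upper bound in (iii). For the lower bound, we show that neither $T$ nor $Q$ is too small.

**Lemma 11.** *For small $\epsilon>0$, the following hold with probability tending to one, given $\Omega$.*

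*(a) $|T(y)|\ge N^{-\epsilon}$ at all but two sites of $I$.*

*(b) $|Q|\ge\lambda N^{-2\epsilon}$.*

*Proof.* (a) Write $\mathcal R^\Gamma\mathbf 1_{\Lambda'}=(u,\phi,T)$. On $I$ we have
$$hu=-\phi,\qquad T=u-K\phi-1,\qquad \phi=UT\prec\lambda.$$
Splitting $K(y-\cdot)$ dyadically and using Lemma 4 gives $(K\phi)(y)\prec\sum_\ell\ell^{-b}\lambda\sqrt\ell\prec\lambda$. Hence, for some $\alpha,\alpha'$,
$$T(y)=-1+\alpha\cos ky+\alpha'\sin ky+O_\prec(\lambda),\qquad y\in I.$$
For three distinct sites of $I$, the matrix with rows $(1,\cos ky_i,\sin ky_i)$ has determinant of modulus
$$4\prod_{i<i'}\Big|\sin\frac{k(y_i-y_{i'})}{2}\Big|\ge c\log^{-6}N.$$
So it cannot map $(-1,\alpha,\alpha')$ to a vector of size $O(N^{-\epsilon})$.

(b) We deform the disorder at wave number $k$. This changes $Q$ but hardly changes $\varphi$. Let $d$ be either of the vectors $|S|^{-1/2}1_S\cos kx$ and $|S|^{-1/2}1_S\sin kx$. On $\Omega$, regularity gives $|\langle d,\varphi\rangle|\ge\frac14$ for at least one of them. It therefore suffices to prove $\mathbb P(\mathcal X)\le N^{-c}$ for
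$$\mathcal X=\Omega\cap\big\{|\langle d,\varphi\rangle|\ge\tfrac14,\ |Q|\le\lambda N^{-2\epsilon}\big\}.$$

We first show that $\|D^{-1}\operatorname{diag}(d)D^{-1}\|\prec1$. Consider the sine modes of $\Lambda$ with momenta in a small fixed neighbourhood of $k$. Since $k,3k\notin2\pi\mathbb Z$, the matrix elements of $\operatorname{diag}(d)$ between these modes are $O(|S|^{-1/2}|\Lambda|^{-1})$. This block contributes at most $C|S|^{-1/2}|\Lambda|^{-1}\operatorname{Tr}D^{-2}$. On the other modes $D^{-1}$ is bounded, so the other blocks contribute $O(|S|^{-1/2}\eta^{-1/2})$. Both bounds are $\prec1$.

Second moments handle the centered variables $\beta(V_x)-1$. So the four quantities
$$\|D^{-1}\operatorname{diag}(Bd)D^{-1}\|,\qquad\|D^{-1}(B-1)d\|,\qquad\lambda\|D^{-1}V\mathbf 1\|,\qquad\|Dg_0D\|$$
are all $\prec1$. We may assume that each is at most $N^\epsilon$.

For $0\le\sigma\le N^{-\epsilon}$, put $V^\sigma_x=V_x+\sigma d_x\beta(V_x)$, keeping $\omega$ and $n$ fixed. The following estimates hold up to factors $N^{C\epsilon}$, with $C$ absolute. Along this family, $Dg_0D$ and $B^{1/2}$ change by $O(\lambda)$, so $M_0$ changes by $O(\lambda^{-1})$.

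Suppose $V^\sigma$ and $V^{\sigma'}$ both belong to $\mathcal X$. By the spectral gap of $M_0$, their vectors $\tau_0w_0$ differ by $O(\lambda^3)$, after a choice of sign. Hence $\|D\varphi^\sigma\|=O(\lambda)$ and $\|D(\varphi^{\sigma'}-\varphi^\sigma)\|=O(\lambda^2)$. Insert these bounds in $Q=\lambda\langle V\mathbf 1,\varphi\rangle+\tau_0\langle\mathbf 1,B^{1/2}w_0\rangle$. The result is
$$Q^{\sigma'}-Q^\sigma=\lambda(\sigma'-\sigma)\langle d,\varphi^\sigma\rangle+O(\lambda^2N^{C\epsilon}).$$
For small $\epsilon$, this forces $|\sigma'-\sigma|\le CN^{-2\epsilon}$.

So $V^\sigma\in\mathcal X$ for at most a fraction $CN^{-\epsilon}$ of the parameters $\sigma$. By (F4), $\mathbb P(V^\sigma\in\mathcal X)=\mathbb P(\mathcal X)+O(N^{-\epsilon})$. Averaging over $\sigma$ gives $\mathbb P(\mathcal X)\le N^{-c}$. ∎

By (18), $\|\psi\|=N^{o(1)}$ in probability. Lemmas 1, 10 and 11 therefore give the bounds in (iii) at all but two sites of $I$, with probability tending to one uniformly in the block. Divide the shell into such blocks and apply Markov's inequality. This proves (iii), and completes the proof of Theorem 2 for $J$.

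## 5 Conclusion and outlook

The phase proposed in [1] exists for every $a>0$ and every $0<\gamma<1$. The core of a typical eigenstate is that of a nearest-neighbour chain with the same velocity. Its tail is the product of the charge of the core, the kernel $K$, and a local response. The duality $a\leftrightarrow2-a$ comes entirely from $K$.

The source paper asks how the spectrum can distinguish this phase from a localized one. The levels here are independent only locally. Changing one $V_x$ moves all the eigenvalues by $O(\lambda)$ in total. The Efron–Stein inequality then gives $\operatorname{Var}\sum_l\chi(E_l)=O(N^{1-\gamma})$ for fixed Lipschitz $\chi$, whereas independent levels would give order $N$. We expect the number variance to saturate at about $N^{1-\gamma}$ levels, but have not proved this.

Theorem 2 averages over the energy. It says nothing about a single prescribed energy or about the $o(N)$ states near the spectral edges. We have also not treated the transition point $\gamma=1$, the dimensions $D_q$ for $q\le1$, or the tails for $J^\circ$.

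## Appendix A. The inverted hopping

We prove Lemma 1. The function $j(p)=\operatorname{Li}_a(e^{ip})+\operatorname{Li}_a(e^{-ip})$ is analytic for $0<\operatorname{Re}p<2\pi$. We use two standard properties of the polylogarithm.

- On the left side of this strip, $\operatorname{Im}j(is)=-\pi s^{a-1}/\Gamma(a)$ for $s>0$. Here $\Gamma$ is the gamma function.
- As $p\to0$ in the closed strip, $|j(p)-E_*|$ is comparable to $|p|^{a-1}$ if $a<1$, to $\log(1/|p|)$ if $a=1$, and to $1$ if $a>1$.

The poles of $\hat K=(j-E_*)^{-1}-h^{-1}$ at $k$ and $2\pi-k$ cancel. So for small $s_0$, $\hat K$ is analytic in the rectangle $(0,2\pi)\times(0,s_0)$ and continuous on its closure.

In the Fourier coefficient $K_\infty(x)=\frac1{2\pi}\int_0^{2\pi}\hat K(p)e^{ipx}dp$, $x\ge1$, move the contour to the other three sides. The values of $\hat K$ on the two vertical sides are complex conjugate, and $h$ is real there. This gives
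$$K_\infty(x)=-\frac1{\Gamma(a)}\int_0^{s_0}\frac{s^{a-1}}{|j(is)-E_*|^2}\,e^{-sx}\,ds+O(e^{-s_0x}).$$

The weight in the integral is comparable to $s^{a-1}$ for $a>1$ and to $s^{1-a}$ for $a<1$. In both cases it is comparable to $s^{b-1}$, which is the duality. For $a=1$ it is comparable to $\log^{-2}s$. Hence, for large $x$, $-K_\infty(x)$ is comparable to $x^{-b}$, or to $1/(x\log^2x)$ if $a=1$. Each finite difference inserts a factor $O(s)$ in the integral, and so gains a factor $1/x$.

By Poisson summation, $K(x)=\sum_mK_\infty(x+mN)+O(N^{-b})$. The last term is a constant, which accounts for the eigenvalue of $J$ at $p=0$. For $|x|\le N/2$, the terms with $m\ne0$ also sum to $O(N^{-b})$. All three claims follow. ∎

## Appendix B. The shortest-distance ring

We prove Theorem 2(i),(ii) for $J^\circ$. Sections 4.4–4.6 used the hopping only through (20) and Corollary 7, so it suffices to verify these.

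The entries of $\Delta=J^\circ-J$ are $N^{-a}$ times a function of $\|x-y\|/N$ that is smooth on $[0,\frac12]$. Two summations by parts bound its eigenvalue at $p=2\pi m/N$, $|m|\le N/2$, by
$$|\Delta(p)|\le CN^{1-a}(1+|m|)^{-2}.$$
Let $\Delta_1$ be the part of $\Delta$ on the modes $|p|\ge k/2$. Then $\|\Delta_1\|\le CN^{-1-a}$.

On the modes $|p|<k/2$, the eigenvalues of both $J-E_*$ and $J^\circ-E_*$ are at least $c\max\{1,(N/(1+|m|))^{1-a}\}$. For $J^\circ$, this follows from the bound on $\Delta$, except when $a<1$ and $m$ is bounded. In that case, $N^{a-1}$ times the eigenvalue tends to $2\int_0^{1/2}u^{-a}\cos(2\pi mu)\,du$. This is positive, by an integration by parts if $m\neq0$. In particular, (F1) applies to $J^\circ-E_*$, which gives (20).

Let $K_1$ equal $(J^\circ-E_*)^{-1}-(J-E_*)^{-1}$ on the modes $|p|<k/2$, and zero on the others. The bounds above give $\operatorname{Tr}|K_1|\le C$. The Green's function $G^\circ$ is the third diagonal block of the inverse of
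$$\mathcal H+\operatorname{diag}(0,-K_1,\Delta_1)=\mathcal H+XOX,\qquad X=\operatorname{diag}(0,|K_1|^{1/2},|\Delta_1|^{1/2}),\quad\|O\|\le1.$$

For a standard Gaussian vector $\mathsf g$, we have $\big\||K_1|^{1/2}\mathsf g\big\|_\infty\prec N^{-1/2}$. Given $\mathsf g$, this vector is a multiple of a type 2 probe of length $N$. Lemma 4, (16), (F3) and Corollary 7 therefore give
$$\|X\mathcal RX\|\prec\lambda^2+N^{-a},\qquad\|X\mathcal R\Pi\|\prec(\lambda+N^{-a/2})\sqrt N,\qquad\|X\mathcal R\Pi1_{\Lambda_+}\|\prec\lambda^{-2}N^{-1/2}.$$
Outside an event of probability $O(N^{-c})$, the first norm is below $\frac12$. Then
$$G^\circ-G=-\Pi\mathcal RXO(1+X\mathcal RXO)^{-1}X\mathcal R\Pi.$$
Hence $\|G^\circ-G\|\prec N^{1-c}$ and $\|(G^\circ-G)1_{\Lambda_+}\|\prec\lambda^{-2}N^{-c}$. So, outside that event, Corollary 7 holds for $G^\circ$, with the same $g_0$ and $G^{\rm out}$. ∎

## Appendix C. The regime $\gamma>1$

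We prove Proposition 3. Take $\eta=1/(N\log N)$ and $D_E=((J-E)^2+\eta^2)^{1/4}$. Then $D_E^{-2}(x,x)\le C\log N$, uniformly for $E$ in compact subsets of the band. Since $\eta\ge\lambda^2\log^3N$, the proof of (F1) applies. Use it on a grid of energies with spacing $\eta/10$. With probability tending to one, it follows that $\|\lambda D_E^{-1}VD_E^{-1}\|\le\frac12$ for every $E$ in a neighbourhood of the given set.

For a unit eigenvector with eigenvalue $E$, this gives
$$\psi(x)^2\le\eta\operatorname{Im}(H-E-i\eta)^{-1}(x,x)\le2\eta D_E^{-2}(x,x)\le C/N.$$

If $E$ is at distance at least $\eta$ from the spectrum of $J$, then $\|D_E(J-E)^{-1}D_E\|\le\sqrt2$. So $J+s\lambda V-E$ is invertible for all $0\le s\le1$. Distinct eigenvalues of $J$ in this region are at least $c/N$ apart. Hence, as $s$ runs from $0$ to $1$, each eigenvalue stays within $\eta$ of its initial position. ∎
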